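\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools}
\usepackage[square]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\dand}{\quad\text{and}\quad}

\title{An Uncertainty Principle for Closed-Form Estimators from Sample Averages in Logistic Regression}
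\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closed-form approximations to maximum likelihood estimators are often obtained by truncating an estimating equation near a limiting parameter value. We determine how accurate such estimators can be in logistic regression with $d$ bounded covariates whose density is bounded above but otherwise unknown. We consider all deterministic formulas that read the data through $k_0$ averages over the controls and $k_1$ averages over the cases, chosen adaptively in $r$ passes. For fixed $d$ and $r$, large $m$, and parameters within a small distance $\delta$ of the limiting value, the smallest worst-case asymptotic bias subject to $k_0k_1\leq m$ is $\exp\{-\Theta(m^{r/d}\log(m/\delta))\}$. For fixed $N\geq2$, the smallest product $k_0k_1$ for which a one-pass formula has bias $O(\delta^N)$ is $\Theta(d^{N+1})$. Explicit surrogate equations attain both bounds. In particular, the least total number of averages giving bias $O(\delta^N)$ in one pass is $\Theta(N^{d/2})$ for fixed even $d$, the square root of the number used by a truncated score, and $\Theta(d^{(N+1)/2})$ for fixed odd $N\geq3$. For the other parities, a gap remains in the total count. Among formulas whose sampling fluctuations have order $n^{-1/2}$, we also identify the weakest rate condition for first-order equivalence to the maximum likelihood estimator, up to a constant factor in its exponent.
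\end{abstract}

\tableofcontents

\section{Introduction}

The root of an estimating equation can rarely be written down explicitly. One remedy is to expand the equation about a limiting parameter value $\theta^*$, keep finitely many terms, and solve the resulting surrogate. \citet{TZ} give a general framework for bounding the error of this procedure. In their examples, the explicit estimator has the limiting distribution of the maximum likelihood estimator (MLE) provided that the true parameter approaches $\theta^*$ quickly enough relative to the sample size. They ask how far such rate restrictions can be relaxed. An error bound for a particular surrogate cannot settle this question. One also needs a lower bound that covers every formula of a given size.

In this paper, we prove such bounds for logistic regression and construct surrogates that attain them. Explicit fits are available for categorical covariates \citep{Lip}, but with continuous covariates the score is not a combination of finitely many fixed sample averages. We therefore measure a formula by the averages it takes, and we allow it to apply arbitrary functions inside and outside the summation signs. Our lower bounds thus do not depend on which special functions are regarded as standard. The class contains truncated scores, moment estimators, and any fixed number of Newton steps \citep{Rob}. It is the noiseless, deterministic version of the statistical query model of \citet{Kea}.

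Two covariates suffice to illustrate what is possible. Suppose that the odds of $Y=1$ given $X$ are $\exp(\theta_0+\theta_1X_1+\theta_2X_2)$ and that $\norm{\theta}\leq\delta$. To obtain an error of order $\delta^N$ by expanding the score, one computes about $N^2$ mixed moments of $X_1$ and $X_2$, up to a constant factor. The model, however, also implies that
\begin{equation}\label{eq:intro}
 \E\bigl[w(X)\,Y e^{-\theta_2X_2}\bigr]
 =\E\bigl[w(X)\,(1-Y)e^{\theta_0+\theta_1X_1}\bigr],
 \qquad w\in\{1,x_1,x_2\}.
\end{equation}
Each exponential now involves a single covariate. Truncating both sides gives the same order of error from at most $3N$ averages over the cases ($Y=1$) and $3N$ averages over the controls ($Y=0$).

With $d$ covariates, placing $j$ of them on the control side uses $k_0\asymp N^j$ control averages and $k_1\asymp N^{d-j}$ case averages. Either count can be reduced at the expense of the other, while the product remains of order $N^d$. Our main results show that no formula can improve on this product. They concern covariates in a cube with an unknown density that is bounded above.
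\begin{enumerate}
\item Fix $d$ and the number $r$ of passes over the data. For large $m$ and small $\delta$, the smallest worst-case bias $\eps$ over $\norm{\theta-\theta^*}\leq\delta$, among formulas with $k_0k_1\leq m$, satisfies
\[
 \log(1/\eps)\asymp m^{r/d}\log(m/\delta).
\]
If $d$ is even and the budget is a total of $k$ averages, the right side becomes $k^{2r/d}\log(k/\delta)$ (Theorem~\ref{thm:lower} and Corollary~\ref{coro:dim}).
\item For all $d\geq1$ and $N\geq2$, a one-pass formula with bias $O(\delta^N)$ must satisfy
\[
 (k_0+1)(k_1+1)\geq\frac1{144}\binom{N+d+1}{d}.
\]
This is sharp up to a constant factor when either $d$ or $N$ is fixed (Theorem~\ref{thm:order} and Corollary~\ref{coro:order}).
\item Fix $d$, $r$, and a large $m$, and let $\delta_n\to0$. An explicit formula with $k_0k_1\leq m$ is first-order equivalent to the MLE throughout $\norm{\theta_n-\theta^*}\leq\delta_n$ if $\sqrt n\,\delta_n^{\,cm^{r/d}}\to0$. For formulas whose sampling fluctuations have order $n^{-1/2}$, the same condition with a larger constant in place of $c$ is necessary (Theorem~\ref{thm:clt}).
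\end{enumerate}

The closest earlier construction is that of \citet{HAB}, who approximate the log-likelihood by a polynomial of degree $N$ using $\binom{N+d}{d}$ moments and obtain an error exponentially small in $N$. Their summary approximates the likelihood itself, whereas our saving relies on the model being correct. Lower bounds for summaries of logistic data have addressed other questions: the space needed to approximate the loss on arbitrary data \citep{MSSW,DDK}, the effect of allowing only a few bits per observation \citep{BO}, and exact fitting from a fixed continuous state \citep{JA}. Lower bounds for Newton-type methods \citep{NY,ASS} concern local oracles and general convex objectives. We are not aware of earlier bounds that determine the optimal exponents above.

The difficulty in the lower bounds is that a formula may use any unbiased estimating equation, with weights that depend on the parameter. In effect, it may approximate the kernel $e^{\beta\cdot x}$ by a \emph{quotient} of two kernels of low rank. Such a quotient need not have low rank, so singular value bounds for the exponential kernel do not apply directly. We instead translate the approximate equations by random amounts, and show that about $k_1$ translates of the $k_0$ control functions must nearly span a large space of exponentials. The argument is modeled on the support inequality for the discrete Fourier transform \citep{DS}, which explains our title.

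Section~\ref{sec:theory} proves the lower bounds, Section~\ref{sec:examples} constructs the matching estimators, and Section~\ref{sec:discussion} discusses limitations. Four technical lemmas are proved in the appendix.

\section{Theory}\label{sec:theory}

\subsection{Setup}\label{sub:setup}

Let $\cX\coloneqq[-1,1]^d$, let $\mu$ be the uniform probability measure on $\cX$, and let $\cG$ be the set of laws on $\cX$ whose $\mu$-density is at most $2$. Write $z\coloneqq(1,x)$ and $Z\coloneqq(1,X)$. For $\theta\in\R^{d+1}$ and $G\in\cG$, let $P_{\theta,G}$ be the law under which $X\sim G$ and $Y$ is Bernoulli with conditional mean $\pi_\theta(X)\coloneqq(1+e^{-\theta\cdot Z})^{-1}$. Fix a limiting value $\theta^*\in\R^{d+1}$, put $\pi_*\coloneqq\pi_{\theta^*}$, and define
\[
 \cP(\delta)\coloneqq\{P_{\theta,G}:\norm{\theta-\theta^*}\leq\delta,\ G\in\cG\}.
\]
We write $P[f]$ for expectation under $P$ and $\Pn$ for the empirical measure of $n$ iid observations. The symbol $\norm{\cdot}$ denotes the Euclidean or operator norm, and $\norm{\cdot}_p$ denotes the norm of $L^p(\mu)$ or $\ell^p$.

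\begin{defi}
A \emph{control average} is $P[(1-Y)u(X)]$ and a \emph{case average} is $P[Yv(X)]$, where $u$ and $v$ are bounded Borel functions. For $r,k_0,k_1\geq1$, an \emph{$r$-pass formula of size $(k_0,k_1)$} is a deterministic rule that evaluates such averages in $r$ successive batches, using at most $k_0$ control averages and $k_1$ case averages in total. The functions in each batch may depend arbitrarily on the values obtained in earlier batches. The output $T(P)\in\R^{d+1}$ is an arbitrary function of all the values. The associated estimator is $T(\Pn)$, and the \emph{bias} of $T$ is
\[
 \eps(T,\delta)\coloneqq\sup_{P_{\theta,G}\in\cP(\delta)}\norm{T(P_{\theta,G})-\theta}.
\]
\end{defi}

The average of any bounded function of $(X,Y)$ is the sum of one control average and one case average. A formula using $k$ arbitrary averages therefore has size $(k,k)$. The bias is asymptotic: if $T(\Pn)\to T(P)$ in probability, then $\norm{T(P)-\theta}$ is the limiting distance between $T(\Pn)$ and the MLE.

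For the lower bounds, we vary only the slopes, setting $\theta=\theta^*+(0,\beta)$. Given a bounded $h\geq0$, define the measure
\[
 Q_{\beta,h}(\mathrm dx,\{0\})\coloneqq h(1-\pi_*)\,\mu(\mathrm dx)
 \dand
 Q_{\beta,h}(\mathrm dx,\{1\})\coloneqq h\pi_*e^{\beta\cdot x}\,\mu(\mathrm dx).
\]
If its mass is one, this is the logistic model with parameter $\theta$ and covariate density $h(1-\pi_*+\pi_*e^{\beta\cdot x})$. For a pair $f=(f_0,f_1)$ of bounded functions, set
\[
 \Phi_\beta f\coloneqq f_0+e^{\beta\cdot x}f_1.
\]
We represent a control function $u$ by the pair $((1-\pi_*)u,0)$, a case function $v$ by $(0,\pi_*v)$, and the total mass by $f^\circ\coloneqq(1-\pi_*,\pi_*)$. The average represented by $f$ then equals $\int h\,\Phi_\beta f\dif\mu$ under $Q_{\beta,h}$. Norms of a pair are those of its pointwise Euclidean length, and functions are identified up to null sets.

Put $\bar k_0\coloneqq k_0+1$, $\bar k_1\coloneqq k_1+1$, and $\bar m\coloneqq\bar k_0\bar k_1\leq4k_0k_1$. A linear space $\cM$ of bounded pairs is \emph{admissible} if its first components span a space of dimension at most $\bar k_0$ and its second components span a space of dimension at most $\bar k_1$. In that case $\dim\cM\leq\bar m$. The span of $f^\circ$ and the pairs used in one run of a formula is admissible, and it remains so after multiplication by a bounded function.

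\subsection{Translation of Approximate Estimating Equations}

A pair $f$ for which $\Phi_\beta f$ is small represents an estimating function that is nearly unbiased at $\beta$. Our key lemma shows that having such functions at every $\beta$ forces many approximate linear relations among exponentials.

\begin{lemm}\label{lemm:shift}
Let $\cM$ be admissible, let $\ell,\nu\geq1$ be integers, and let $S\subseteq\{0,\ldots,\nu\}^d$. Suppose that, for every $\beta$ in a cube $\beta^0+[0,w]^d\subseteq[0,1]^d$, we are given pairs $f^{\beta,1},\ldots,f^{\beta,\ell}\in\cM$ with $\norm{\Phi_\beta f^{\beta,l}}_1\leq\kappa$. Set
\[
 L\coloneqq\lceil8\bar k_1/\ell\rceil\dand\tau\coloneqq\frac{w}{8d\nu L}.
\]
Then there are a point $\beta$ of the cube and a subspace $\cC\subseteq(\R^\ell)^S$ of dimension at least $\frac34\ell|S|-L\bar k_0$ such that
\begin{equation}\label{eq:shift}
 \Bigl\lVert\sum_{i\in S}\sum_{l=1}^\ell c_{il}\,e^{\tau i\cdot x}f_1^{\beta,l}\Bigr\rVert_1
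 \leq e^d\bar k_1\kappa\norm{c}_1
 \qquad\text{for all }c\in\cC.
\end{equation}
\end{lemm}

\begin{proof}
Let $R\coloneqq8d\nu L$ and $\Gamma\coloneqq\{0,\ldots,R-1\}^d$. For $g\in\Gamma$, put $\beta_g\coloneqq\beta^0+\tau g$ and abbreviate $f^{\beta_g,l}$ to $f^{g,l}$.

Given $g_0,\ldots,g_L\in\Gamma$, consider the functions $f_1^{g_t,l}$, indexed by $(t,l)$. Call a set of at most $\bar k_1$ indices a \emph{spanner} if every one of these functions is a combination of those in the set, with coefficients in $[-1,1]$. A spanner exists: choose among the functions a basis of their span with the largest absolute determinant, and apply Cramer's rule. This is the barycentric spanner of \citet{AK}. Let $u_t$ be the minimum, over all spanners, of the number of its indices with first entry $t$. Then $\sum_tu_t\leq\bar k_1$. If the $g_t$ are iid, symmetry gives
\begin{equation}\label{eq:exchange}
 \E[u_0]\leq\frac{\bar k_1}{L+1}\leq\frac\ell8.
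\end{equation}

Take a spanner attaining $u_0$. For each $(0,l)$ outside it, expand $f_1^{g_0,l}$ in the spanner and move all terms with $t=0$ to the left. The coefficient vectors of the left sides span a subspace of $\R^\ell$ of dimension $\ell-u_0$. A vector $c$ in this subspace is the combination of those coefficient vectors with weights $c_l$, where $(0,l)$ ranges outside the spanner. Hence
\begin{equation}\label{eq:span}
 \sum_lc_lf_1^{g_0,l}=\sum_{t=1}^L\sum_l\lambda_{tl}(c)f_1^{g_t,l},
 \qquad\text{where $\lambda$ is linear and }\norm{\lambda(c)}_1\leq\bar k_1\norm c_1.
\end{equation}

Now draw $a,b_1,\ldots,b_L$ independently and uniformly from $\Gamma$. For each $i\in S$, apply this construction to $g_0=a$ and $g_t=b_t+i$ modulo $R$, which are iid. Let $\cC_i$ be the resulting subspace if $b_t+i\in\Gamma$ for every $t$, and let $\cC_i\coloneqq\{0\}$ otherwise. The second case has probability at most $Ld\nu/R=1/8$. By \eqref{eq:exchange}, $\E[\dim\cC_i]\geq3\ell/4$. We may therefore fix $a,b_1,\ldots,b_L$ so that $\sum_i\dim\cC_i\geq\frac34\ell|S|$.

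Whenever $g=b_t+i\in\Gamma$, we have the identity
\begin{equation}\label{eq:translate}
 e^{\tau i\cdot x}f_1^{g,l}
 =-e^{-\beta_{b_t}\cdot x}f_0^{g,l}+e^{-\beta_{b_t}\cdot x}\,\Phi_{\beta_g}f^{g,l}.
\end{equation}
Let $\mathcal U$ be the span of the first components of $\cM$. The first term on the right belongs to $\mathcal E\coloneqq\sum_{t=1}^Le^{-\beta_{b_t}\cdot x}\,\mathcal U$, which does not depend on $i$ and has dimension at most $L\bar k_0$. The second term has $L^1$ norm at most $e^d\kappa$. Take $\beta=\beta_a$ and $c\in\bigoplus_i\cC_i$. By \eqref{eq:span} and \eqref{eq:translate}, the sum in \eqref{eq:shift} equals $\Lambda(c)$ plus a remainder of norm at most $e^d\bar k_1\kappa\norm c_1$, where $\Lambda$ is a linear map into $\mathcal E$. The subspace $\cC\coloneqq\ker\Lambda$ has the required properties.
\end{proof}

\subsection{A Uniform Lower Bound}

We first use Lemma~\ref{lemm:shift} to find a parameter at which no available estimating function is too close to being unbiased.

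\begin{prop}\label{prop:point}
There is a constant $C\geq1$, depending only on $d$, with the following property. Let $\cM$ be admissible, let $K\geq1$, and suppose that $\norm f_\infty\leq K\norm f_1$ on $\cM$. Then every cube of side $w$ in $[0,1]^d$ contains a point $\beta$ such that
\[
 \norm{\Phi_\beta f}_1\geq\Bigl(\frac{w}{2\bar mK}\Bigr)^{C\bar m^{1/d}}\norm f_\infty
 \qquad\text{for all }f\in\cM.
\]
\end{prop}

\begin{proof}
Let $\kappa\leq1/(2K)$, and suppose that every $\beta$ in the cube admits $f^\beta\in\cM$ with $\norm{f^\beta}_\infty=1$ and $\norm{\Phi_\beta f^\beta}_1\leq\kappa$. Apply Lemma~\ref{lemm:shift} with $\ell=1$, $\nu\coloneqq\lfloor(11\bar m)^{1/d}\rfloor$, and $S\coloneqq\{0,\ldots,\nu\}^d$. Since $\frac34|S|>8\bar m=L\bar k_0$, the subspace $\cC$ is nonzero. We obtain a pair $f=f^\beta$ and a polynomial $p$, of degree at most $\nu$ in each variable and with largest absolute coefficient $1$, such that
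\[
 \norm{p(e^{\tau x_1},\ldots,e^{\tau x_d})f_1}_1\leq e^d\bar k_1|S|\kappa,
 \qquad \tau=\frac{w}{64d\nu\bar k_1}.
\]
On the other hand,
\[
 1/K\leq\norm{f_0}_1+\norm{f_1}_1\leq\kappa+(1+e^d)\norm{f_1}_1,
\]
so $\norm{f_1}_1\geq2\gamma$ with $\gamma\coloneqq1/(8e^dK)$. As $|f_1|\leq1$, we have $|f_1|\geq\gamma$ on a set of measure at least $\gamma$. Applying Lemma~\ref{lemm:smallball} with $\gamma/(2d)$ in place of $\gamma$ gives
\[
 e^d\bar k_1|S|\kappa\geq\frac{\gamma^2}{2}\Bigl(\frac{\gamma\tau}{72d\nu}\Bigr)^{d\nu}.
\]
Since $\nu\leq11\bar m^{1/d}$ and $|S|\leq11\cdot2^d\bar m$, it follows that $\kappa\geq(w/(2\bar mK))^{C'\bar m^{1/d}}$ for some $C'\geq1$ depending only on $d$. The proposition therefore holds with any $C>C'$.
\end{proof}

Our main theorem applies this proposition once per pass, following the resisting oracle method of \citet{NY}. After each pass, we move the parameter and adjust the covariate density so that all earlier averages retain their values.

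\begin{thm}\label{thm:lower}
There is a constant $C$, depending only on $d$, such that every $r$-pass formula $T$ of size $(k_0,k_1)$ with $k_0k_1\leq m$ satisfies
\[
 \eps(T,\delta)\geq\Bigl(\frac{\delta}{2m}\Bigr)^{(Cm^{1/d})^r}
 \qquad\text{for all }0<\delta\leq1.
\]
\end{thm}

\begin{proof}
Let $D\coloneqq6C\bar m^{1/d}$, with $C$ as in Proposition~\ref{prop:point}. Set $\kappa_0\coloneqq c\delta/\bar m$ and $\kappa_{t+1}\coloneqq\kappa_t^D$, where $c\leq1/2$ is a small positive constant depending only on $d$. For $t=0,\ldots,r$, we construct a point $\beta_t$, a weight $\rho_t:\cX\to[0,1]$, and a function $g_t$ such that $P_t\coloneqq Q_{\beta_t,\rho_tg_t}$ belongs to $\cP(\delta)$ and
\begin{equation}\label{eq:invariant}
 \norm{\Phi_{\beta_t}f}_1\geq\kappa_t\norm f_\infty
 \qquad\text{for all }f\in\rho_t\cM_t.
\end{equation}
Here $\cM_t$ is spanned by $f^\circ$ and the pairs used in the first $t$ passes when $T$ is run on $P_t$. Start with $\beta_0=0$ and $\rho_0=g_0=1$. Then \eqref{eq:invariant} holds because $\Phi_0f^\circ=1$ and $\norm{f^\circ}_\infty\leq1$.

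Given stage $t<r$, let $\cM_{t+1}$ be obtained from $\cM_t$ by adjoining the pairs used in pass $t+1$ on $P_t$. We make three changes.

First, apply Lemma~\ref{lemm:trim} to $\rho_t\cM_{t+1}$ with $K\coloneqq\bar m/\kappa_t^2$. This gives a weight $\omega$ with $\int(1-\omega)\dif\mu\leq\kappa_t^2$. With $\rho_{t+1}\coloneqq\omega\rho_t$, we have $\norm f_\infty\leq K\norm f_1$ on $\rho_{t+1}\cM_{t+1}$.

Second, apply Proposition~\ref{prop:point} to this space and the cube $\beta_t+[0,\kappa_t^2]^d$. Since $\kappa_t^2/(2\bar mK)\geq\kappa_t^6$, we obtain a point $\beta_{t+1}$ satisfying \eqref{eq:invariant} at stage $t+1$.

Third, apply Lemma~\ref{lemm:match} to $\rho_t\cM_t$. It gives $g_{t+1}$ with $\norm{g_{t+1}-g_t}_\infty\leq4C_d\kappa_t$ such that $P_{t+1}$ and $P_t$ assign the same value to every pair in $\cM_t$. In particular, $P_{t+1}$ has mass one, and $T$ selects the same functions in its first $t+1$ passes on both laws. Thus $\cM_{t+1}$ is the space associated with $P_{t+1}$.

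Because $\sum_t\kappa_t\leq2\kappa_0$, all these points lie in $[0,2\kappa_0^2]^d$ and all the $g_t$ lie within $8C_d\kappa_0$ of $1$. For small $c$, we therefore have $\norm{\beta_t}\leq\delta$, $e^{\beta_t\cdot x}\leq4/3$, and $3/4\leq g_t\leq5/4$. The hypotheses of the results just applied hold at every stage, and each $P_t$ belongs to $\cP(\delta)$.

Finally, apply Lemma~\ref{lemm:match} to $\rho_r\cM_r$ with $\omega=1$ and $\beta'\coloneqq\beta_r+(\kappa_r^2,0,\ldots,0)$. The same bounds show that the resulting law belongs to $\cP(\delta)$. It agrees with $P_r$ on $\cM_r$, so $T$ returns the same output on two laws whose parameters are $\kappa_r^2$ apart. Hence
\[
 \eps(T,\delta)\geq\frac{\kappa_r^2}{2}\geq\frac12\Bigl(\frac{c\delta}{4m}\Bigr)^{2D^r}.
\]
Since $\delta/(2m)\leq1/2$, the constants can be absorbed into the exponent.
\end{proof}

\begin{rem}
The bound holds even when $T$ is tailored to $\delta$. For this, it is essential that the covariate density may be small on part of the cube. If it were bounded below, the logits of the response rates in $d+1$ tiny cells, as in \citet{Ber}, would give arbitrarily small bias, at the price of arbitrarily large variance. The weight $\omega$ removes such cells. The next result concerns a fixed formula and needs no such weight.
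\end{rem}

\subsection{A Lower Bound with Explicit Dependence on the Dimension}

The constant in Theorem~\ref{thm:lower} depends on $d$. When there are many covariates, it is more useful to prescribe the order of the bias and ask how the size must grow with $d$. The sharp answer uses the fact that estimating $d$ slopes requires $d$ equations.

\begin{thm}\label{thm:order}
Let $d\geq1$ and $N\geq2$ be integers. If a one-pass formula $T$ of size $(k_0,k_1)$ satisfies $\eps(T,\delta)=O(\delta^N)$ as $\delta\downarrow0$, then
\[
 (k_0+1)(k_1+1)\geq\frac1{144}\binom{N+d+1}{d}.
\]
This remains true if the bias bound is assumed only for covariate densities between $1/2$ and $2$.
\end{thm}

\begin{proof}
Let $\cM$ be spanned by $f^\circ$ and the pairs used by $T$, with the $L^2$ inner product. In this proof, constants may depend on $T$, $d$, $N$, and $\theta^*$, but not on $\delta$ or $\beta$.

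We first claim that, for small $\delta$ and every $\beta\in[0,\delta]^d$, there are orthonormal $f^{\beta,1},\ldots,f^{\beta,d}\in\cM$ with
\begin{equation}\label{eq:dequations}
 \norm{\Phi_\beta f^{\beta,l}}_1\leq C\delta^N.
\end{equation}
Let $0<\kappa\leq\delta$. By John's theorem, there is a Euclidean seminorm $|\cdot|_\beta$ on $\cM$ with $|f|_\beta\leq\norm{\Phi_\beta f}_1\leq\sqrt{\bar m}\,|f|_\beta$. Diagonalizing it gives two alternatives. Either there are $d$ orthonormal pairs with $\norm{\Phi_\beta f}_1\leq\sqrt{\bar m}\,\kappa$, or $\cM=\cM'\oplus\cM''$, where $\dim\cM''\leq d-1$ and $\norm{\Phi_\beta f}_1\geq\kappa\norm f_2$ on $\cM'$.

Suppose that the second alternative holds, and let $(f^j)$ be an orthonormal basis of $\cM'$. The Hahn--Banach theorem gives functions $\psi_i$ with $\norm{\psi_i}_\infty\leq1/\kappa$ and $\int\psi_i\,\Phi_\beta f^j\dif\mu=\mathbf 1\{i=j\}$. For $\beta'$ on the sphere $\norm{\beta'-\beta}=c\kappa$, seek $h_{\beta'}=1+\sum_i\lambda_i\psi_i$ satisfying
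\[
 \int h_{\beta'}\,\Phi_{\beta'}f^j\dif\mu=\int\Phi_\beta f^j\dif\mu\qquad\text{for all }j.
\]
This linear system for $\lambda$ has matrix $I+O(c)$ and right side $O(c\kappa)$. For a small constant $c\leq1$, its solution is continuous in $\beta'$ and satisfies $\norm{h_{\beta'}-1}_\infty=O(c)$. The measures $Q_{\beta',h_{\beta'}}$ all agree on $\cM'$. Their values on $\cM''$ define a continuous map from a $(d-1)$-sphere to $\R^{d-1}$. By the Borsuk--Ulam theorem, the measures at two antipodal points agree on all of $\cM$. Dividing by their common mass gives two probability laws, with covariate densities $1+O(c+\delta)\in[1/2,2]$, on which $T$ has the same output. Their parameters are $2c\kappa$ apart and lie within $(\sqrt d+1)\delta$ of $\theta^*$. If $\kappa$ is a sufficiently large multiple of $\delta^N$, this contradicts the bias bound. The first alternative must then hold, which proves \eqref{eq:dequations}.

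Now set
\[
 \nu\coloneqq N-1,\qquad\ell\coloneqq\lceil d/\nu\rceil\leq d,\qquad
 S\coloneqq\{i\in\mathbb Z_{\geq0}^d:i_1+\cdots+i_d\leq\nu\},
\]
and apply Lemma~\ref{lemm:shift} to the cube $[0,\delta]^d$ and the first $\ell$ pairs in \eqref{eq:dequations}. Here $\tau$ is a fixed multiple of $\delta$. The functions $e^{\tau i\cdot x}$, $i\in S$, form a basis for the polynomials of degree at most $\nu$ in the variables $\xi_j\coloneqq(e^{\tau x_j}-1)/\tau$. Passing from monomials in $\xi$ to this basis multiplies coefficient norms by at most $C\delta^{-\nu}$. Thus there is a space of $\ell$-tuples $(p_l)$ of polynomials of degree at most $\nu$, of dimension at least $\frac34\ell|S|-L\bar k_0$, on whose unit sphere
\[
 \Bigl\lVert\sum_lp_l(\xi)f_1^{\beta,l}\Bigr\rVert_1\leq C\delta^{N-\nu}=C\delta.
\]
Let $\delta\downarrow0$ along a sequence for which these spaces and the pairs $f^{\beta,l}$ converge. The limiting pairs are orthonormal and annihilated by $\Phi_0$. They therefore have the form $(-v_l,v_l)$ with $v_1,\ldots,v_\ell$ linearly independent, and in particular $\ell\leq\bar k_1$. Since $\xi\to x$ uniformly, the map $(p_l)\mapsto\sum_lp_l(x)v_l$ vanishes on the limiting space. Its rank is consequently at most $\frac14\ell|S|+L\bar k_0$.

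Because $(\ell-1)\nu<d$, Lemma~\ref{lemm:rank} shows that this rank is at least $\frac12\ell|S|$. Using $L\leq9\bar k_1/\ell$, we conclude that $\bar k_0\bar k_1\geq\ell^2|S|/36$. Finally, $\ell\geq\max(1,d/N)\geq(N+d)/(2N)$, so
\[
 \binom{N+d+1}{d}=|S|\,\frac{(N+d)(N+d+1)}{N(N+1)}\leq4\ell^2|S|.\qedhere
\]
\end{proof}

\section{Worked Examples: Split and Pad\'e Surrogates}\label{sec:examples}

We now give two families of surrogates. The first attains the lower bounds for fixed $d$, and the second attains Theorem~\ref{thm:order} for fixed $N$. A single verification covers both.

\subsection{Derivation of the Approximate MLE}

Identities such as \eqref{eq:intro} are familiar from two-sample density ratio models \citep{Qin} and bridge sampling \citep{MW}. We use their freedom of weighting to reduce the number of averages.

\begin{defi}
A \emph{factorization of order $N\geq2$ with constant $C_0\geq1$} is a pair of polynomials $A(s,x)$ and $B(s,x)$, where $s\in\R^{d+1}$, such that $A(0,x)=B(0,x)=1$ and the following hold for $\norm s\leq1$ and $x\in\cX$. The first and second derivatives of $A$ and $B$ in $s$ are bounded by $C_0$, and
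\begin{equation}\label{eq:factor}
 |A(s,x)-e^{s\cdot z}B(s,x)|\leq(C_0\norm s/N)^N.
\end{equation}
\end{defi}

Given a factorization and a current estimate $b$, define the surrogate
\[
 \tilde q(b,s;P)\coloneqq
 P\Bigl[\pi_*(X)Z\bigl\{Ye^{-b\cdot Z}B(s,X)-(1-Y)A(s,X)\bigr\}\Bigr].
\]
This is a polynomial in $s$ whose coefficients are obtained in one pass. With $J\coloneqq-\partial_s\tilde q(b,0;P)$, put
\begin{equation}\label{eq:substitution}
 s_0\coloneqq0\dand s_{l+1}\coloneqq s_l+J^{-1}\tilde q(b,s_l;P),
\end{equation}
and replace $b$ by $b+s_{2N^2}$. If $J$ is singular, leave $b$ unchanged. The formula $T$ starts from $b=\theta^*$ and performs $r$ such passes. The number of substitutions is fixed, so each update is an explicit rational function of the averages. The formula does not depend on $n$, $\delta$, or $G$.

For the \emph{split factorization}, choose $j\in\{0,\ldots,d\}$, write $z'\coloneqq(1,x_1,\ldots,x_j,0,\ldots,0)$ and $z''\coloneqq z-z'$, and set
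\[
 A(s,x)\coloneqq\sum_{i<N}\frac{(s\cdot z')^i}{i!}\dand
 B(s,x)\coloneqq\sum_{i<N}\frac{(-s\cdot z'')^i}{i!}.
\]
Since $e^{s\cdot z'}=e^{s\cdot z}e^{-s\cdot z''}$, Taylor's theorem and $N!\geq(N/e)^N$ give \eqref{eq:factor}. The constant $C_0$ depends only on $d$. The polynomials $A$ and $B$ involve at most $N^j$ and $N^{d-j}$ monomials in $x$, respectively, and the control averages do not depend on $b$. Hence $T$ has size
\begin{equation}\label{eq:splitsize}
 k_0=(d+1)N^j\dand k_1=r(d+1)N^{d-j}.
\end{equation}

For the \emph{Pad\'e factorization}, choose integers $a_0,a_1\geq0$ with $a_0+a_1=N-1$, and set
\[
 A(s,x)\coloneqq\sum_{i\leq a_0}\binom{a_0}{i}\frac{(N-1-i)!}{(N-1)!}(s\cdot z)^i
 \dand
 B(s,x)\coloneqq\sum_{i\leq a_1}\binom{a_1}{i}\frac{(N-1-i)!}{(N-1)!}(-s\cdot z)^i.
\]
These are the numerator and denominator of a Pad\'e approximant to the exponential, so $A-e^{s\cdot z}B=O(|s\cdot z|^N)$ \citep{BGM}. Thus we have a factorization with $C_0$ depending only on $d$ and $N$. For $r=1$, the size is
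\begin{equation}\label{eq:padesize}
 k_0=\binom{a_0+1+d}{d}\dand k_1=\binom{a_1+1+d}{d}.
\end{equation}
For example, $\theta^*=0$ and $a_0=a_1=2$ give the surrogate equation
\[
 \Pn\Bigl[Z\Bigl\{(2Y-1)\Bigl(1+\frac{(\theta\cdot Z)^2}{12}\Bigr)-\frac{\theta\cdot Z}{2}\Bigr\}\Bigr]=0.
\]
It has order five and involves moments of degree at most three. A truncated score of the same order involves moments of degree four.

\subsection{Verification of Approximation}

For probability measures $P$ and $P'$, let $\Delta(P',P)$ be the largest norm of $\tilde q(b,s;P')-\tilde q(b,s;P)$ and of its first derivative in $(b,s)$, over $\norm{b-\theta^*}\leq1$ and $\norm s\leq1$. Define
\[
 \cI_G\coloneqq\int\pi_*(1-\pi_*)zz^\intercal\dif G.
\]
The smallest eigenvalue of $\cI_G$ is bounded away from zero on $\cG$, because $\mu\{|a\cdot z|<t\}\to0$ as $t\downarrow0$, uniformly over unit vectors $a$. Apart from boundedness of the covariates, this is the only property of $\cG$ needed for the upper bounds. The following lemma adapts the root stability argument of \citet{TZ} to the substitutions in \eqref{eq:substitution}.

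\begin{lemm}\label{lemm:pass}
There are $\delta_1,C_1>0$, depending only on $d$, $\theta^*$, and $C_0$, with the following property. Let $P=P_{\theta,G}\in\cP(\delta_1)$, and suppose that $\eta\coloneqq\norm{b-\theta}$ and $\Delta\coloneqq\Delta(P',P)$ are at most $\delta_1$. Run \eqref{eq:substitution} on $P'$ and set $t_l\coloneqq b+s_l-\theta$. Then $\vartheta\coloneqq C_1(\eta+\Delta)\leq1/2$, and
\begin{align}
 \norm{t_{l+1}-J^{-1}\tilde q(b,\theta-b;P')}&\leq\vartheta\norm{t_l},\label{eq:step}\\
 \norm{t_l}&\leq\vartheta^l\eta+C_1\bigl\{(C_0\eta/N)^N+\Delta\bigr\}.\label{eq:iterates}
\end{align}
\end{lemm}

\begin{proof}
Since $\pi_\theta=(1-\pi_\theta)e^{\theta\cdot z}$,
\begin{equation}\label{eq:population}
 \tilde q(b,s;P)=\int\pi_*(1-\pi_\theta)z\bigl\{e^{(\theta-b)\cdot z}B(s,x)-A(s,x)\bigr\}\dif G.
\end{equation}
Condition \eqref{eq:factor} implies $\nabla_sA-\nabla_sB=z$ at $s=0$. Therefore
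\begin{equation}\label{eq:jacobian}
 J=\cI_G+O(\norm{\theta-\theta^*}+\eta+\Delta),
\end{equation}
and $J^{-1}$ is bounded for small $\delta_1$. Put $\zeta\coloneqq(C_0\eta/N)^N+\Delta$, which is at most $\eta+\Delta$ for small $\delta_1$. By \eqref{eq:factor} and \eqref{eq:population}, $\norm{J^{-1}\tilde q(b,\theta-b;P')}\leq C\zeta$. The bound on the second derivatives gives $\norm{I+J^{-1}\partial_s\tilde q(b,s;P')}\leq C\norm s$ for $\norm s\leq1$. Integrating along the segment from $\theta-b$ to $s_l$ bounds the left side of \eqref{eq:step} by $C(\eta+\norm{t_l})\norm{t_l}$, provided that $\eta+\norm{t_l}\leq1$. Take $C_1\coloneqq C(2C+2)$ and $\delta_1$ small. Starting from $\norm{t_0}=\eta$, induction gives \eqref{eq:step} together with
\[
 \norm{t_l}\leq\vartheta^l\eta+2C\zeta\leq(2C+1)(\eta+\Delta).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:upper}
The $r$-pass formula built from a factorization of order $N$ satisfies
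\[
 \eps(T,\delta)\leq(C\delta/N)^{N^r}\qquad\text{for all }0<\delta\leq\delta_0,
\]
where $C$ and $\delta_0>0$ depend only on $d$, $\theta^*$, and $C_0$.
\end{thm}

\begin{proof}
Let $\eta_i$ be the error after $i$ passes, and apply Lemma~\ref{lemm:pass} with $P'=P$. Since $\vartheta^{2N^2}\leq2^{-N^2}\vartheta^N\leq(\vartheta/N)^N$, inequality \eqref{eq:iterates} gives $\eta_{i+1}\leq(C_2\eta_i/N)^N$ for some $C_2\geq1$ depending only on $d$, $\theta^*$, and $C_0$. With $\delta_0\coloneqq\min(\delta_1,C_2^{-2})$, the errors do not increase, so the lemma applies in every pass. The numbers $y_i\coloneqq C_2^2\eta_i$ satisfy $y_{i+1}\leq(y_i/N)^N$. Hence $\eta_r\leq y_r\leq(y_0/N)^{N^r}$, and $y_0\leq C_2^2\delta$.
\end{proof}

We can now compare the upper and lower bounds. Let $\eps_r^\times(m,\delta)$ be the infimum of the bias over $r$-pass formulas with $k_0k_1\leq m$. Let $\eps_r^+(k,\delta)$ be its infimum over $r$-pass formulas that use a total of $k$ averages of arbitrary bounded functions of $(X,Y)$.

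\begin{coro}\label{coro:dim}
Fix $d$, $r$, and $\theta^*$. There are constants $c,C,m_0,\delta_0>0$ such that, for all $m,k\geq m_0$ and $0<\delta\leq\delta_0$,
\begin{align*}
 c\,m^{r/d}\log(m/\delta)&\leq-\log\eps_r^\times(m,\delta)\leq C\,m^{r/d}\log(m/\delta),\\
 c\,k^{r/\lceil d/2\rceil}\log(k/\delta)&\leq-\log\eps_r^+(k,\delta)\leq C\,k^{2r/d}\log(k/\delta).
\end{align*}
The two sides of the second line have the same order when $d$ is even.
\end{coro}

\begin{proof}
The right inequalities follow from Theorem~\ref{thm:lower}, with $m=k^2$ in the second line. For the left inequalities, use the split factorization with $j=\lceil d/2\rceil$. By \eqref{eq:splitsize}, we have $k_0k_1=r(d+1)^2N^d$ and $k_0+k_1\leq(r+1)(d+1)N^{\lceil d/2\rceil}$. Choose the largest $N$ permitted by the budget and apply Theorem~\ref{thm:upper}, whose constants do not depend on $N$ for this factorization.
\end{proof}

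For example, fix an even $d$, the number of passes $r$, and a small radius $\delta$. The number of averages needed to bring the bias below $n^{-1/2}$ then has exact order $(\log n/\log\log n)^{d/(2r)}$.

\begin{coro}\label{coro:order}
Consider one-pass formulas with bias $O(\delta^N)$ as $\delta\downarrow0$, where $N\geq2$.
\begin{enumerate}
\item[(i)] For fixed $d$ and $N\to\infty$, the smallest product $k_0k_1$ has order $N^d$. If $d$ is even, the smallest total number of averages has order $N^{d/2}$.
\item[(ii)] For fixed $N$ and $d\to\infty$, the smallest product $k_0k_1$ has order $d^{N+1}$. If $N$ is odd, the smallest total number of averages has order $d^{(N+1)/2}$.
\end{enumerate}
\end{coro}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:order}. The upper bounds follow from Theorem~\ref{thm:upper}, using \eqref{eq:splitsize} with $j=\lceil d/2\rceil$ in (i) and \eqref{eq:padesize} with $a_0=\lceil(N-1)/2\rceil$ in (ii).
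\end{proof}

\subsection{Asymptotic Distribution}

Let $\delta_n\to0$, and suppose that the $n$th sample is drawn from $P_n=P_{\theta_n,G_n}\in\cP(\delta_n)$. Write $\hat\theta_n$ for the MLE, defined arbitrarily when it does not exist. We call a sequence of measurable formulas $T_n$ \emph{stable} if $T_n(\Pn)-T_n(P_n)=\Op(n^{-1/2})$ along every such sequence. For instance, a fixed formula with fixed batch sizes is stable if its functions are uniformly bounded and they and its output are uniformly Lipschitz in the preceding averages. This follows by applying Chebyshev's inequality one pass at a time.

\begin{thm}\label{thm:clt}
Fix $d$, $r$, and $\theta^*$.
\begin{enumerate}
\item[(i)] Let $T$ be the $r$-pass formula built from a factorization of order $N$, and put $\tilde\theta_n\coloneqq T(\Pn)$. If $\sqrt n\,\delta_n^{N^r}\to0$, then along every sequence $P_n\in\cP(\delta_n)$,
\[
 \sqrt n(\tilde\theta_n-\hat\theta_n)=\op(1)\dand
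 \sqrt n\,\cI_{G_n}^{1/2}(\tilde\theta_n-\theta_n)\stackrel{d}{\longrightarrow}\mathcal N(0,I).
\]
\item[(ii)] Fix $m$, and let $T_n$ be a stable sequence of $r$-pass formulas with $k_0k_1\leq m$. If $\sqrt n(T_n(\Pn)-\hat\theta_n)=\op(1)$ along every sequence $P_n\in\cP(\delta_n)$, then
\[
 \sqrt n\,\delta_n^{(Cm^{1/d})^r}\longrightarrow0,
\]
where $C$ depends only on $d$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $W_n\coloneqq(\Pn-P_n)[Z(Y-\pi_*(X))]$. The average score at $\theta_n$ differs from $W_n$ by a centered term with variance $O(\delta_n^2/n)$. The average log-likelihood is concave, and its Hessian is $-\cI_{G_n}+\op(1)$ uniformly on any shrinking neighborhood of $\theta^*$. Hence the MLE exists with probability tending to one and
\begin{equation}\label{eq:mle}
 \hat\theta_n-\theta_n=\cI_{G_n}^{-1}W_n+\op(n^{-1/2}).
\end{equation}

For (i), we first note that $\Delta_n\coloneqq\Delta(\Pn,P_n)=\Op(n^{-1/2})$. Indeed, expand $e^{-b\cdot Z}$ in its power series. Each resulting centered average has expected absolute value at most $Cn^{-1/2}$, and the suprema of the coefficients are summable. By \eqref{eq:iterates}, a pass changes an error $\eta=\op(1)$ into $\Op(\eta^N+n^{-1/2})$. The estimate $b$ entering the last pass therefore has error $\eta=\Op(\delta_n^{N^{r-1}}+n^{-1/2})$, and the rate condition gives $\eta^N=\op(n^{-1/2})$. In that pass, \eqref{eq:iterates} gives $t_{2N^2-1}=\Op(n^{-1/2})$. Since $\vartheta=\op(1)$, inequality \eqref{eq:step} yields
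\[
 \tilde\theta_n-\theta_n=J^{-1}\tilde q(b,\theta_n-b;\Pn)+\op(n^{-1/2}).
\]
At $(b,s)=(\theta^*,0)$, the function averaged in $\tilde q$ is exactly $Z(Y-\pi_*(X))$. By \eqref{eq:factor}, \eqref{eq:population}, and the definition of $\Delta_n$,
\[
 \tilde q(b,\theta_n-b;\Pn)=W_n+\Op\bigl(\eta^N+\Delta_n(\eta+\delta_n)\bigr)=W_n+\op(n^{-1/2}).
\]
Together with \eqref{eq:jacobian}, this shows that $\tilde\theta_n$ has the expansion \eqref{eq:mle}. The summands of $W_n$ are bounded and have covariance $\cI_{G_n}+o(1)$, so Lyapunov's theorem gives the normal limit.

For (ii), let $E$ be the exponent in Theorem~\ref{thm:lower}, and choose $P_n\in\cP(\delta_n)$ with $\norm{T_n(P_n)-\theta_n}\geq\frac12(\delta_n/(2m))^E$. Stability, equivalence, and \eqref{eq:mle} imply that the deterministic sequence $\sqrt n\norm{T_n(P_n)-\theta_n}$ is bounded. Thus $\sqrt n\,\delta_n^E$ is bounded, and $\sqrt n\,\delta_n^{2E}\to0$.
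\end{proof}

For large $m$, the split factorization permits $N\asymp m^{1/d}$. The exponents in the sufficient condition (i) and the necessary condition (ii) are then both of order $m^{r/d}$.

\section{Discussion}\label{sec:discussion}

In logistic regression, the accuracy of a formula built from sample averages is limited by the product of the numbers of averages taken over the two response classes. Truncating the score computes all mixed moments up to a given degree. Dividing the exponential between cases and controls before truncation can reduce this count to its square root, and our lower bounds show that no further reduction in order is possible. The preliminary rewriting of the estimating equation, which \citet{TZ} use to make a surrogate solvable, thus also changes the accuracy attainable at a given size.

The results have several limitations. We count averages, and we do not charge for the arithmetic performed on them. Formulas that use order statistics, sums over pairs of observations, or randomization are not covered. The upper bounds assume that the model is correct and that the parameter lies in a fixed small neighborhood of $\theta^*$. The necessity of the rate condition is proved only for stable formulas. The constants have not been optimized, and we have not studied finite-sample performance numerically.

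Two parity questions remain open. For fixed odd $d$, the smallest total number of averages giving order $N$ in one pass lies between constant multiples of $N^{d/2}$ and $N^{(d+1)/2}$. For fixed even $N$, it lies between constant multiples of $d^{(N+1)/2}$ and $d^{(N+2)/2}$. The product bound is sharp in both cases, but our factorizations cannot balance its two factors. For the Fourier transform on a finite abelian group, the product inequality admits a refinement when there is no subgroup of the required size \citep{Mes}. An analogous refinement of Lemma~\ref{lemm:shift} might close both gaps.

\appendix
\numberwithin{lemm}{section}

\section{Technical Results for the Lower Bounds}

\subsection{Polynomial Estimates}

The first lemma is a standard estimate of Remez--Cartan type. We include a proof to record the constants.

\begin{lemm}\label{lemm:smallball}
Let $p$ be a polynomial of degree at most $\nu\geq1$ in each of $d$ variables, with largest absolute coefficient $1$. For $\tau,\gamma\in(0,1]$,
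\[
 |p(e^{\tau x_1},\ldots,e^{\tau x_d})|\geq\Bigl(\frac{\gamma\tau}{36\nu}\Bigr)^{d\nu}
\]
outside a set of $\mu$-measure at most $d\gamma$.
\end{lemm}

\begin{proof}
Suppose first that $d=1$, and write $p(y)=a\prod_j(y-\zeta_j)$. Expanding the product gives $1\leq2^\nu|a|\prod_j\max(1,|\zeta_j|)$. Put $\eta\coloneqq\gamma\tau/(3\nu)$. The function $y=e^{\tau x}$ is at most $3$ and has derivative at least $\tau/3$. It is therefore at distance at least $\eta$ from every root outside a set of measure at most $\gamma$. At such points, $|y-\zeta_j|\geq(\eta/6)\max(1,|\zeta_j|)$, as one sees by treating $|\zeta_j|\leq6$ and $|\zeta_j|>6$ separately. Thus $|p(y)|\geq(\eta/12)^\nu$.

For general $d$, view $p$ as a polynomial in its last variable. Apply the induction hypothesis to a coefficient polynomial that contains a coefficient of absolute value $1$. Then apply the univariate bound to the last variable and use Fubini's theorem.
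\end{proof}

\begin{lemm}\label{lemm:rank}
Let $v_1,\ldots,v_\ell\in L^\infty(\mu)$ be linearly independent, let $\nu\geq1$, and suppose that $(\ell-1)\nu\leq\nu+d$. The products $x^\alpha v_l$ with $|\alpha|\leq\nu$ span a space of dimension at least $\frac\ell2\binom{\nu+d}{d}$.
\end{lemm}

\begin{proof}
A nonzero polynomial is nonzero almost everywhere. The $\R[x]$-module generated by the $v_l$ is therefore torsion-free. Being finitely generated, it embeds in a free module of finite rank. Fix a monomial order on that module. After a change of basis over $\R$, the $v_l$ have distinct leading monomials.

For each $l$, the leading monomials of the $x^\alpha v_l$ form a set of size $M\coloneqq\binom{\nu+d}{d}$. Two such sets are disjoint if they lie in different components of the free module. Otherwise they are translates of $\{\alpha:|\alpha|\leq\nu\}$ by distinct exponents $a$ and $a'$, where we may suppose that $a'_j>a_j$ for some $j$. A common element $a+\alpha=a'+\alpha'$ must have $\alpha_j\geq1$. The intersection thus has at most $\binom{\nu-1+d}{d}=M\nu/(\nu+d)$ elements, and the union of all the sets has at least
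\[
 \ell M-\binom\ell2\frac{M\nu}{\nu+d}\geq\frac{\ell M}{2}
\]
elements. Products with distinct leading monomials are linearly independent.
\end{proof}

\subsection{Reweighting the Covariate Distribution}

The next lemma removes a small amount of mass so that no function in a given space is concentrated on a small set. It is a weighted form of outlier removal \citep{DV}. The proof uses a regularized M-estimator of scatter of the type studied by \citet{KT}.

\begin{lemm}\label{lemm:trim}
Let $\cM$ be a space of bounded pairs of dimension at most $k$, and let $K\geq1$. There is a measurable $\omega:\cX\to[0,1]$ such that
\[
 \int(1-\omega)\dif\mu\leq\frac kK\dand
 \norm{\omega f}_\infty\leq K\norm{\omega f}_1\quad\text{for all }f\in\cM.
\]
\end{lemm}

\begin{proof}
Write the elements of $\cM$ as $f=F^\intercal c$, where $F(x)$ is a bounded $k\times2$ matrix and $c\in\R^k$. For positive definite $H$, set $\lambda_H(x)\coloneqq\operatorname{tr}(F(x)^\intercal HF(x))$. Given $\eta>0$, the function
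\[
 H\longmapsto K\int\log(1+\lambda_H/K)\dif\mu-\log\det H+\eta\operatorname{tr}H
\]
attains its minimum, because it diverges when an eigenvalue of $H$ tends to zero or infinity. At a minimizer,
\[
 \int g_\eta FF^\intercal\dif\mu+\eta I=H^{-1},
 \qquad\text{where}\quad g_\eta\coloneqq(1+\lambda_H/K)^{-1}.
\]
Multiplying by $H$ and taking traces gives $\int g_\eta\lambda_H\dif\mu\leq k$. Since $g_\eta\lambda_H=K(1-g_\eta)$, we obtain $\int(1-g_\eta)\dif\mu\leq k/K$. The Cauchy--Schwarz inequality also gives
\[
 g_\eta|f|^2\leq g_\eta\lambda_H\,c^\intercal H^{-1}c
 \leq K\Bigl(\int g_\eta|f|^2\dif\mu+\eta\norm c^2\Bigr).
\]
Let $g$ be a weak-$*$ limit of $g_\eta$ in $L^\infty(\mu)$ along a sequence $\eta\downarrow0$, and set $\omega\coloneqq\sqrt g$. Both inequalities pass to the limit, the second after integration against nonnegative test functions. Hence $\int(1-\omega)\dif\mu\leq\int(1-g)\dif\mu\leq k/K$, and
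\[
 \norm{\omega f}_\infty^2\leq K\norm{\omega f}_2^2\leq K\norm{\omega f}_\infty\norm{\omega f}_1.\qedhere
\]
\end{proof}

\begin{lemm}\label{lemm:match}
Let $C_d\coloneqq(d+2)e^d$ and $0<\kappa\leq1/(2C_d)$. Let $\beta,\beta'\in[0,1]^d$ satisfy $\norm{\beta'-\beta}_\infty\leq\kappa^2$, and let $\omega:\cX\to[0,1]$ satisfy $\int(1-\omega)\dif\mu\leq\kappa^2$. Suppose that $\norm{\Phi_\beta f}_1\geq\kappa\norm f_\infty$ on a space $\cM$ of bounded pairs. Then, for every $g$ with $\norm g_\infty\leq2$, there is a function $g'$ such that $\norm{g'-g}_\infty\leq4C_d\kappa$ and
\[
 \int g'\omega\,\Phi_{\beta'}f\dif\mu=\int g\,\Phi_\beta f\dif\mu\qquad\text{for all }f\in\cM.
\]
\end{lemm}

\begin{proof}
We have $\norm{(1-\omega)\Phi_{\beta'}f}_1\leq(1+e^d)\kappa^2\norm f_\infty$ and $\norm{\Phi_{\beta'}f-\Phi_\beta f}_1\leq de^d\kappa^2\norm f_\infty$. Consequently,
\[
 \norm{\omega\Phi_{\beta'}f-\Phi_\beta f}_1\leq C_d\kappa^2\norm f_\infty
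 \dand
 \norm{\omega\Phi_{\beta'}f}_1\geq\frac\kappa2\norm f_\infty.
\]
The linear functional
\[
 \omega\Phi_{\beta'}f\longmapsto\int g\,(\Phi_\beta f-\omega\Phi_{\beta'}f)\dif\mu
\]
is therefore well defined on a subspace of $L^1(\mu)$ and has norm at most $4C_d\kappa$. By the Hahn--Banach theorem, it is given by integration against a function $\psi$ with $\norm\psi_\infty\leq4C_d\kappa$. Take $g'\coloneqq g+\psi$.
\end{proof}

\end{document}
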